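# ON THE CRITICAL POINTS OF COMPLEX-VALUED NEURAL NETWORKS WITH ARBITRARY ANALYTIC ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the critical points created by replicating hidden neurons of a three-layer complex-valued network. For every real-analytic activation function, every set of inputs and almost all targets, a critical point with maximal Jacobian rank either is optimal among networks of all widths, or yields only saddle points under replication with real ratios. For the split-tanh network with squared error and sufficiently many samples, we remove the rank condition and treat all three kinds of redundancy. The exceptional training sets then have real codimension exactly $2L$, where $L$ is the number of input neurons.

## 1. INTRODUCTION

Complex-valued neural networks process signals that carry both amplitude and phase. Several kinds of activation function are used in them, including split, amplitude-phase and holomorphic functions. It is therefore useful to know which properties of the error function are independent of this choice.

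Fukumizu and Amari [4] showed that replicating a hidden neuron of a real-valued network turns a critical point into a line of critical points, which may contain local minima. For the complex-valued network with activation $\tanh(\mathrm{Re}\,z)+i\tanh(\mathrm{Im}\,z)$, Nitta [7, Theorem 4] stated that this line contains only saddle points; see also [8]. The proof in [7] needs a certain gradient to be nonzero, which is asserted to hold in general but is not proved. For holomorphic activations that gradient is always zero.

Later results are conditional in a similar way. Fukumizu et al. [5] obtained saddle points in networks with several outputs, assuming that certain data-dependent matrices are nonzero or indefinite. Petzka and Sminchisescu [9] gave criteria of this type for deep networks. Ding, Li and Sun [2] classified replicated points of real networks by the definiteness of such a matrix. Unconditional results are known in special situations. Liu [6] excluded spurious local minima for complex networks with quadratic activation, and Zhang, Zhang and Luo [12] treated real networks with a zero output weight.

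This paper obtains the following results.

1. **Arbitrary activations and inputs (Theorem 1).** For almost all targets, the saddle point theorem holds for every analytic activation, input set, sample size and width, provided that the original critical point has maximal Jacobian rank and is not already optimal among all widths. The rank condition cannot be dropped in this generality.
2. **Exact size of the exception (Theorems 2 and 3).** Take the network of [7] with squared error and $N\ge2(L+1)h+4L+2$ samples. Outside a set of training sets of codimension at least $2L$, every critical point with $H$ neurons that reduces to $h$ neurons has at least $H-h$ negative Hessian eigenvalues. This includes the two embeddings left open in [7]. For $h\ge1$, both $2L$ and $H-h$ are optimal.
3. **Real data (Theorem 4).** With enough samples, the unqualified statement of [7] fails on a nonempty open set of real-valued training sets.

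## 2. THE COMPLEX-VALUED NEURAL NETWORK

This section fixes the model. Derivatives, ranks and dimensions are taken over $\mathbf R$, and *analytic* means real-analytic. The inner product on $\mathbf C^N$ is $\langle a,b\rangle=\mathrm{Re}\sum_n\overline{a_n}b_n$.

Fix inputs $x_1,\dots,x_N\in\mathbf C^L$. A hidden neuron has a parameter $w$ in a connected open set $\Omega\subset\mathbf R^d$, and its outputs on the inputs form a vector $\Phi(w)\in\mathbf C^N$. We assume only that $\Phi$ is analytic.

This covers $\varphi(w^Tx)$, with or without a threshold, for every analytic $\varphi:\mathbf C\to\mathbf C$, for example $\tanh(|z|)z/|z|$. It also covers meromorphic $\varphi$, since removing the parameters that hit a pole leaves a connected set. The inputs may be real, repeated or linearly dependent.

A network with $H$ hidden neurons has parameter $\theta=(\nu_0,(\nu_j,w_j)_{j=1}^H)\in\Theta_H=\mathbf C\times(\mathbf C\times\Omega)^H$. Its output vector, and its error for targets $y\in\mathbf C^N$, are

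$$F_H(\theta)=\nu_0\mathbf 1+\sum_{j=1}^H\nu_j\Phi(w_j),\qquad E_H(\theta)=\sum_{n=1}^N l\big(y_n,F_H(\theta)_n\big).\tag{1}$$

The real-valued loss $l(y,z)$ is $C^2$ and convex in $z$, and the real $2\times2$ matrix $\partial^2l/\partial y\,\partial z$ is everywhere invertible. The squared error $\frac12|y-z|^2$ is an example.

The *split-tanh network* is the network of [7] with squared error:

$$\Omega=\mathbf C^L,\qquad\Phi(w)_n=\varphi_C(w^Tx_n),\qquad\varphi_C(z)=\sigma(\mathrm{Re}\,z)+i\sigma(\mathrm{Im}\,z),\qquad\sigma=\tanh.$$

For this network, $\Theta_h$ has dimension $P_h=2(L+1)h+2$. The space $\mathcal D$ of training sets $(x,y)$ has dimension $D=2(L+1)N$.

## 3. CRITICAL POINTS OF THE COMPLEX-VALUED NEURAL NETWORK

This section describes the redundant parameters, computes the Hessian there, and determines the type of the critical points.

### 3.1. Redundancy in the hierarchical structure

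**Definition 1** *Let $\theta_*\in\Theta_h$ have neurons $(\xi_j,u_j)$. A replication of $\theta_*$ is a point of $\Theta_H$, $H>h$, obtained by replacing each neuron $j$ with $m_j\ge1$ neurons $(\lambda_{ja}\xi_j,u_j)$. The ratios $\lambda_{ja}$ are real and satisfy $\sum_a\lambda_{ja}=1$.*

Theorem 4 of [7] concerns the case $H=h+1$.

**Definition 2** *For $\theta\in\Theta_h$, let $T(\theta)$ be the image of $dF_h(\theta)$, and let $R_h=\max_\theta\dim T(\theta)$. The point $\theta$ has maximal rank if $\dim T(\theta)=R_h$. Let $V$ be the complex span of $\mathbf 1$ and $\Phi(\Omega)$.*

We always have $T(\theta)\subset V$. The points of maximal rank form an open set with null complement. The Jacobian need not be injective there.

In the split-tanh network, call $w,iw,-w,-iw$ *equivalent*. Since $\varphi_C(iz)=i\varphi_C(z)$, replacing a neuron $(\nu,w)$ by $(-i\nu,iw)$ is a linear symmetry of $E_H$. We may therefore assume that equivalent weight vectors are equal. Neurons with the same weight vector form a *group*.

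**Definition 3** *In the split-tanh network, the reduction $\theta_*$ of $\theta$ is obtained as follows. Delete the group with $w=0$ and every group whose output weights sum to zero. Merge each remaining group into one neuron by adding its output weights. A point is reduced if it equals its reduction.*

The three embeddings $\alpha,\beta,\gamma$ of [7] all produce points that are not reduced.

### 3.2. Critical points

Define the residual $r\in\mathbf C^N$ and a function $g:\Omega\to\mathbf C$ by

$$r_n=\nabla_zl\big(y_n,F_H(\theta)_n\big),\qquad g(w)=\sum_n\overline{r_n}\,\Phi(w)_n.\tag{2}$$

For the squared error, $r=F_H(\theta)-y$. The point $\theta$ is critical exactly when $r\perp T(\theta)$, that is,

$$\sum_nr_n=0,\qquad g(w_j)=0,\qquad\mathrm{Re}\big(\nu_j\,dg(w_j)\big)=0\quad(1\le j\le H).\tag{3}$$

By (3), replications and reductions of critical points are critical. As in [7], a *saddle point* is a critical point that is neither a local minimum nor a local maximum.

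The Hessian of $E_H$ is the quadratic form

$$Q_\theta(\delta)=A(dF_H\delta)+\sum_jB_j(\delta\nu_j,\delta w_j),\tag{4}$$

where $A$ is the Hessian of the error with respect to the output vector, and

$$B_j(s,v)=2\,\mathrm{Re}\big(s\,dg(w_j)v\big)+\mathrm{Re}\big(\nu_j\,d^2g(w_j)(v,v)\big).\tag{5}$$

Thus $\sum_jB_j$ is the Hessian of $\langle r,F_H\rangle$ with $r$ held fixed.

Write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues. The next proposition is the block decomposition of [4,5], written so as to allow zero ratios.

**Proposition 1** *Let $\theta$ be a replication of a critical point $\theta_*$. Suppose that neuron $j$ has $p_j$ positive, $q_j$ negative and $z_j$ zero ratios. With $B_j$ evaluated at $\theta_*$,*

$$n_\pm(Q_\theta)=n_\pm(Q_{\theta_*})+\sum_j\big[(p_j-1)n_\pm(B_j)+q_jn_\mp(B_j)+z_j\operatorname{rank}dg(u_j)\big].\tag{6}$$

*Proof.* Consider the copies of one neuron and omit $j$. For $\lambda_a\ne0$ put $e_a=(\delta\nu_a/\lambda_a,\delta w_a)$. Set

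$$e^0=(s^0,v^0)=\sum_{\lambda_a\ne0}\lambda_ae_a,\qquad e=e^0+\Big(\sum_{\lambda_a=0}\delta\nu_a,\,0\Big).$$

To first order, the copies change the output exactly as the variation $e$ of the original neuron does. Their contribution to the sum in (4) is

$$B(e)+\sum_{\lambda_a\ne0}\lambda_aB(e_a-e^0)+\sum_{\lambda_a=0}2\,\mathrm{Re}\big(\delta\nu_a\,dg(u)(\delta w_a-v^0)\big).\tag{7}$$

The three terms involve independent coordinates, subject only to $\sum\lambda_a(e_a-e^0)=0$. The first terms of all the neurons, together with $A$, give $Q_{\theta_*}$.

The second term is the tensor product of $B$ with the form $\sum\lambda_at_a^2$ restricted to $\sum\lambda_at_a=0$. This hyperplane is the orthogonal complement, for that form, of the positive vector $(1,\dots,1)$. The restriction therefore has $p-1$ positive and $q$ negative eigenvalues.

Each summand of the third term is a bilinear pairing, with $n_+=n_-=\operatorname{rank}dg(u)$. (Q.E.D.)

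### 3.3. Saddle points for arbitrary activation functions

This section proves the main theorem.

**Theorem 1** *Fix $\Phi$ and $l$ as in Section 2. For almost every $y\in\mathbf C^N$, the following holds for every $h\ge1$ and every critical point $\theta_*$ of $E_h$ of maximal rank.*

(i) *If $R_h=\dim V$, no network of any width has smaller error than $\theta_*$.*

(ii) *If $R_h<\dim V$, all the forms $B_1,\dots,B_h$ are indefinite, and every replication $\theta\in\Theta_H$ of $\theta_*$ is a saddle point. If its ratios are all nonzero, then*

$$n_-(Q_\theta)\ge n_-(Q_{\theta_*})+H-h.\tag{8}$$

*Proof.* In case (i), $r\perp V$. Every output vector lies in $V$, so convexity gives the claim.

Assume $R_h<\dim V$, and write $F=F_h$ and $R=R_h$. Consider the vector bundle

$$\mathcal N=\{(\theta,r):\theta\text{ has maximal rank},\ r\perp T(\theta)\}.$$

Normal spaces are used similarly for polynomial networks in [10]. The function $g$ and the forms $B_j$ are defined at each point of $\mathcal N$. Call a point *bad* if some $B_j$ is semidefinite, the zero form included.

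*Step 1: an alternative.* Let $Y:\Theta_h\to\mathbf C^N$ be analytic. We claim that either $Y(\theta)\in T(\theta)$ at every point of maximal rank, or $\langle r,Y(\theta)\rangle\ne0$ almost everywhere on $\mathcal N$.

Indeed, at such a point, $Y\in T$ means that all minors of order $R+1$ of $[dF,Y]$ vanish. If one minor is not identically zero, then $Y\notin T$ almost everywhere, because $\Theta_h$ is connected. Where $Y\notin T$, the condition $r\perp Y$ defines a proper subspace of $T^\perp$.

*Step 2: the bad set is null in $\mathcal N$.* There are two cases.

Suppose first that $T(\theta)$ is not a complex subspace at some point of maximal rank. It is spanned by $\mathbf C\mathbf 1$, the spaces $\mathbf C\Phi(w_j)$ and the vectors $\nu_jd\Phi(w_j)v$. Hence $i\nu_jd\Phi(w_j)v\notin T(\theta)$ for some $j$ and $v$. Permuting the neurons gives such a point for every $j$. By Step 1, almost everywhere on $\mathcal N$ we have $dg(w_j)\ne0$ for all $j$. For suitable $v$, (5) is then a nonconstant affine function of $s$, so $B_j$ is indefinite.

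Suppose instead that $iT(\theta)=T(\theta)$ at every point of maximal rank. The second fundamental form of a complex submanifold changes sign under multiplication by $i$, a classical fact used in [1]. We show that this sign change can be realized within a single neuron.

Let $a$ be a constant direction involving only neuron $j$. Since the rank is locally constant, there is a smooth local vector field $b$ with $dF\,b=i\,dF\,a$. Differentiating in any direction $c$ gives

$$d^2F(b,c)\equiv i\,d^2F(a,c)\pmod{T}.$$

Let $b_j$ be the component of $b$ belonging to neuron $j$. By (1), $d^2F$ has no mixed terms between different neurons and no terms involving $\nu_0$. Using also $iT=T$, we obtain

$$d^2F(b_j,b_j)=d^2F(b,b_j)\equiv i\,d^2F(a,b_j)=i\,d^2F(b,a)\equiv-d^2F(a,a).$$

Pairing with $r$ gives $B_j(b_j)=-B_j(a)$. Hence $B_j$ is indefinite or zero.

Suppose that $B_j=0$ on a set of positive measure. By Step 1, all second derivatives of $F$ in the variables of neuron $j$ lie in $T$ at every point of maximal rank. By symmetry, this holds for all second derivatives of $F$.

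Take $R$ first derivatives of $F$ that form a local basis of $T$. Their derivatives lie in their span, so $T$ equals a fixed space $T_0$ on an open set. Then $T_0$ contains $\mathbf C\mathbf 1$ and $\mathbf C\Phi(w)$ for an open set of $w$, and by analyticity for all $w$. This gives $T_0=V$, a contradiction.

*Step 3: badness is constant along local fibres of $F$.* This step is needed because, when $dF$ is not injective, a null set of parameters can have a large image.

By the constant rank theorem, countably many charts $S\times Z$ cover the points of maximal rank, where $\dim S=R$, $Z$ is connected, and $F(t,\zeta)$ depends only on $t\in S$. Over such a chart, $\mathcal N=\mathcal N_S\times Z$, where

$$\mathcal N_S=\{(t,r):r\perp T(t)\},\qquad\dim\mathcal N_S=2N.$$

Fix $(t,r)\in\mathcal N_S$. The function $\langle r,F\rangle$ is critical at each $(t,\zeta)$ and does not depend on $\zeta$. The inertia of a Hessian at a critical point does not depend on coordinates. Hence $\sum_jn_+(B_j)$ and $\sum_jn_-(B_j)$ are constant in $\zeta$.

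Each summand is lower semicontinuous and integer-valued, so each is constant on $Z$. The bad set is therefore a product $\mathcal B\times Z$. By Step 2 and Fubini's theorem, $\mathcal B$ is null in $\mathcal N_S$.

*Step 4: passage to the targets.* Since $\partial^2l/\partial y\,\partial z$ is invertible, the map $(t,y)\mapsto(t,r)$ given by (2) is a local $C^1$ diffeomorphism. The preimage of $\mathcal N_S$ is thus a $C^1$ manifold of dimension $2N$, in which the preimage of $\mathcal B$ is null. The projection of this null set to $y\in\mathbf C^N$ is null. Discard these targets for all charts and all $h$. For the remaining targets, every $B_j$ is indefinite.

*Step 5: the replications.* If no ratio is zero, (6) increases both $n_+$ and $n_-$ by at least $\sum_j(m_j-1)=H-h$.

If a ratio is zero, we argue as in [12]. Since $B_j\ne0$, the analytic function $g$ is not identically zero. Move the corresponding copy to an arbitrarily close $w$ with $g(w)\ne0$. The error is unchanged, but its derivative in the output weight of that copy is now nonzero. So the error takes both larger and smaller values in every neighborhood of $\theta$. (Q.E.D.)

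The first case of Step 2 justifies the mechanism proposed in [7]. The second case, which includes all holomorphic activations, shows that saddle points arise even when that mechanism is absent.

The rank condition is necessary in this generality. Take $\varphi(z)=|z|^2$ without thresholds, inputs $0$ and $1$, squared error, and any targets $y_1\ne y_2$. The point $\nu_0=(y_1+y_2)/2$, $u_1=0$, $\xi_1=r_2$ is critical. Near a replication with positive ratios, the error changes by

$$\sum_a\mathrm{Re}(\overline{r_2}\nu_a)|w_a|^2+\tfrac12\|\Delta F\|^2\ge0.$$

This replication is a local minimum with positive error, although one neuron can fit the data exactly.

### 3.4. Saddle points of the split-tanh network

This section removes the rank condition for the split-tanh network. Zero weights and complex ratios are allowed.

**Theorem 2** *Let $h\ge0$ and $N\ge P_h+4L$. Outside a subset of $\mathcal D$ of Hausdorff dimension at most $D-2L$, the following holds for all $H>h$. Every critical point $\theta$ of $E_H$ whose reduction $\theta_*$ has $h$ neurons satisfies (8) and is a saddle point.*

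*Proof.* We use two lemmas. The first is a standard argument with the poles of $\tanh$ (compare [3]). The second adapts the dimension count of Sontag [11].

**Lemma 1** *Let $\mu_1,\dots,\mu_k$ be nonzero real linear forms on a finite-dimensional real vector space, no two equal up to sign. Let $p_0$ and $p_{mt}$ be complex-valued polynomials, with $p_{mt}$ homogeneous of degree $t$. If*

$$p_0(x)+\sum_{m=1}^k\sum_{t=0}^2p_{mt}(x)\,\sigma^{(t)}(\mu_m(x))=0$$

*for all $x$, then all these polynomials vanish.*

*Proof.* Choose $x$ so that the numbers $|\mu_m(x)|$ are nonzero and distinct, and no nonzero $p_{mt}$ vanishes at $x$. Evaluate the identity at $\tau x$ and continue it meromorphically in $\tau$. Among the indices $m$ with some $p_{mt}\ne0$, take the one with largest $|\mu_m(x)|$. At $\tau=i\pi/(2\mu_m(x))$, its nonzero terms have poles of distinct orders $t+1$, and all other terms are holomorphic. This is impossible. So every $p_{mt}$ vanishes, and then $p_0=0$. (Q.E.D.)

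**Lemma 2** *Let $\psi_1(t,x),\dots,\psi_K(t,x)$ be complex-valued and analytic, for $t$ in an open subset of $\mathbf R^k$ and $x\in\mathbf C^L$. Suppose that for each $t$ they are linearly independent over $\mathbf R$. Then the solutions $(t,x_1,\dots,x_N,r)$ of*

$$\mathrm{Re}\sum_n\overline{r_n}\,\psi_m(t,x_n)=0\qquad(1\le m\le K)\tag{9}$$

*lie in countably many submanifolds of codimension at least $\min(K,N)$.*

*Proof.* At a given solution, let $\rho$ be the rank of the real $K\times2N$ coefficient matrix of (9). Choose a nonzero minor of order $\rho$. Its rows give $\rho$ equations with independent gradients in $r$, which suffices if $\rho=K$.

Let $\rho<K$. The columns of the minor involve at most $\rho$ inputs, which we call pivots. Cramer's rule gives a nontrivial real combination of rows that vanishes on these columns, with coefficients analytic in $t$ and the pivots. The corresponding function $\psi=\sum c_m\psi_m$ is not identically zero in $x$. Since the rank is $\rho$, it vanishes at every $x_n$.

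For each non-pivot $x_n$, some $x$-derivative of $\mathrm{Re}\,\psi$ or $\mathrm{Im}\,\psi$, possibly of order zero, therefore vanishes at $x_n$ and has nonzero $x$-gradient there. This equation involves only $t$, the pivots and $x_n$. Together with the $\rho$ equations in $r$, we obtain at least $N$ equations with independent gradients. There are only countably many choices of rows, columns and derivatives. (Q.E.D.)

We now prove Theorem 2 in two steps.

*Step 1: the exceptional set.* Call a training set exceptional if $E_h$ has a reduced critical point $\theta_*$ for which $g(u)=0$ and $dg(u)=0$ at some $u\in\mathbf C^L$. Put

$$\varphi_{u,v}(x)=\sigma'(\mathrm{Re}\,u^Tx)\,\mathrm{Re}\,v^Tx+i\sigma'(\mathrm{Im}\,u^Tx)\,\mathrm{Im}\,v^Tx,$$

so that $dg(u)v=\sum_n\overline{r_n}\varphi_{u,v}(x_n)$. Let $v$ run through a real basis of $\mathbf C^L$. Criticality gives (9) for the $P_h$ functions

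$$1,\quad i,\quad\varphi_C(u_j^Tx),\quad i\varphi_C(u_j^Tx),\quad\xi_j\varphi_{u_j,v}(x).$$

The conditions at $u$ add further functions.

- (a) If $u$ is equivalent to some $u_j$, we may take $u=u_j$, because $g(iw)=ig(w)$. Add the $2L$ functions $i\xi_j\varphi_{u_j,v}$.
- (b) If $u=0$, add the $2L$ functions $v^Tx$.
- (c) Otherwise, add the $4L+2$ functions $\varphi_C(u^Tx)$, $i\varphi_C(u^Tx)$, $\varphi_{u,v}$ and $i\varphi_{u,v}$.

For nonzero inequivalent weight vectors, the forms $\mathrm{Re}\,u_j^Tx$ and $\mathrm{Im}\,u_j^Tx$ are nonzero and distinct up to sign. Also, the coefficient of $\sigma'(\mathrm{Re}\,u^Tx)$ in $\varphi_{u,v}+i\varphi_{u,v'}$ is $\mathrm{Re}\,v^Tx+i\,\mathrm{Re}\,v'^Tx$, which is zero only for $v=v'=0$. By Lemma 1, each enlarged list is linearly independent over $\mathbf R$.

Apply Lemma 2 with $t=\theta_*$ and $k=P_h$ in cases (a) and (b), and with $t=(\theta_*,u)$ and $k=P_h+2L$ in case (c). In every case $\min(K,N)\ge k+2L$, so the solutions have dimension at most $D-2L$. The exceptional set lies in their image under the smooth map $(t,x,r)\mapsto(x,F_h(\theta_*)-r)$, and satisfies the same bound.

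*Step 2: the negative eigenvalues.* Take a non-exceptional training set. The points $\theta$ and $\theta_*$ have the same $g$. By (3), the weight vector $u$ of each group of $\theta$ is a zero of $g$, so $dg(u)\ne0$. For each group choose $c\in\mathbf C$ and $v\in\mathbf C^L$ with $\mathrm{Re}(c\,dg(u)v)\ne0$. Let $U$ be spanned by the following variations, with real $t_a$ and $t$:

- $\delta\nu_a=ct_a$ with $\sum t_a=0$, in each group with $u\ne0$;
- $\delta\nu_a=ct_a$ with arbitrary $t_a$, in the group with $u=0$;
- the common shift $\delta w_a=tv$, in each group with $u\ne0$ and zero total output weight.

Then $\dim U=H-h$.

Lift a variation $\delta$ of $\theta_*$ to a variation $\iota\delta$ of $\theta$ as follows. Keep $\delta\nu_0$, divide $\delta\xi_j$ equally within the corresponding group, and shift all its weight vectors by $\delta u_j$. For all $\eta\in U$,

$$F_H(\theta+\iota\delta+\eta)=F_h(\theta_*+\delta),\qquad\text{so}\qquad Q_\theta(\iota\delta+\eta)=Q_{\theta_*}(\delta).$$

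Let $W_-$ be the negative eigenspace of $Q_{\theta_*}$. Then $Q_\theta\le0$ on $W=\iota W_-\oplus U$, and any kernel vector $\eta$ of $Q_\theta$ in $W$ lies in $U$.

For such a vector, $dF_H\eta=0$. By (4), each of its components lies in the kernel of the corresponding form (5). Testing against $(s,0)$ gives $dg(u)\delta w_a=0$, so $t=0$. Testing against $(0,v)$ then gives $t_a=0$. Hence $\eta=0$.

A vector with $Q_\theta\le0$ and no component in the negative eigenspace lies in the kernel. So $W$ projects injectively to the negative eigenspace, which proves (8). Finally, $Q_\theta$ is positive in the direction of $\nu_0$. (Q.E.D.)

### 3.5. Local minima of the split-tanh network

This section shows that Theorem 2 is sharp. Put $G(v)=\mathrm{Re}\big(\xi_1d^2g(u_1)(v,v)\big)$. The following criterion is the counterpart of those in [4,9].

**Proposition 2** *Let $\theta_*$ be a critical point with $dg(u_1)=0$, at which $Q_{\theta_*}$ and $G$ are positive definite. Replicating the first neuron into $m\ge2$ copies with positive ratios gives a local minimum that is not global.*

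*Proof.* Dividing $\xi_1$ among the copies in all complex proportions gives an affine space $\Gamma$ of dimension $2(m-1)$. By (3), it consists of critical points, all with the same error.

Here $B_1(s,v)=G(v)$. By (7), $Q_\theta$ is positive semidefinite, and its kernel is the direction space of $\Gamma$. On a fixed complement, the Hessian is therefore positive definite throughout a neighborhood of $\theta$. Taylor's formula along this complement, starting from points of $\Gamma$, shows that $\theta$ is a local minimum.

Since $G\ne0$, $g$ is not identically zero. By the argument in Step 5 of Theorem 1, a point of $\Gamma$ at which one copy has zero output weight is a saddle point. So the minimum is not global. (Q.E.D.)

**Theorem 3** *Let $H>h\ge1$ and $N\ge P_h+4L$.*

(i) *On a nonempty submanifold of $\mathcal D$ of codimension $2L$, some replication of a reduced critical point of $E_h$ is a non-global local minimum of $E_H$. Hence the conclusion of Theorem 2 fails on a set of Hausdorff dimension exactly $D-2L$.*

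(ii) *On a nonempty open subset of $\mathcal D$, some such replication satisfies (8) with equality.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_L$ be the standard basis of $\mathbf C^L$. Fix a reduced $\theta_*\in\Theta_h$ with $\xi_1=1$ and $u_1=\mathbf e_1$. We construct inputs and a residual to which Proposition 2 applies. We have $G(v)=\mathrm{Re}\sum_n\overline{r_n}C_v(x_n)$, where

$$C_v(x)=\sigma''(\mathrm{Re}\,u_1^Tx)(\mathrm{Re}\,v^Tx)^2+i\sigma''(\mathrm{Im}\,u_1^Tx)(\mathrm{Im}\,v^Tx)^2.$$

For $v=(a+ib)\mathbf e_1$, write $C_v=a^2\chi_1+2ab\chi_2+b^2\chi_3$. Let $\psi_1,\dots,\psi_{P_h+2L}$ be the enlarged list (a) in the proof of Theorem 2, with $j=1$. Writing $u_1^Tx=p+iq$, the coefficients of $\sigma''(p)$ in $\chi_1,\chi_2,\chi_3$ are $p^2,-pq,q^2$. By Lemma 1, the $\psi$'s and $\chi$'s together are linearly independent.

Choose $N-L+1\ge P_h+2L+2$ inputs at which their value vectors are independent. This is possible because the first input gives rank two, and each further input can be chosen to raise the rank until it is full.

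On these inputs choose a residual $r^0$ orthogonal to the $\psi$'s, whose inner products with the $\chi$'s are $1,0,1$. Its form $G^0$ equals $|v_1|^2$ on $\mathbf C\mathbf e_1$. Fix $\kappa>0$ so large that

$$G^0(v)+\kappa|\sigma''(1)|\sum_{k=2}^L|v_k|^2\tag{10}$$

is positive definite.

Take the remaining $L-1$ inputs to be $(1+i)\mathbf e_1+\tau\mathbf e_k$ for $2\le k\le L$, each with residual $-\kappa(1+i)\tau^{-2}$. The $\psi$'s grow at most linearly, so these inputs contribute $O(1/\tau)$ to (9). A correction of $r^0$ of size $O(1/\tau)$ restores (9). Since $\sigma''(1)<0$, the resulting form $G$ tends to (10) as $\tau\to\infty$. Fix $\tau$ so that it is positive definite.

Multiply the whole residual by $\varepsilon>0$ and put $y=F_h(\theta_*)-r$. By (9), $\theta_*$ is critical and $dg(u_1)=0$. Since $dF_h$ is injective,

$$Q_{\theta_*}(\delta)=\|dF_h\delta\|^2+O(\varepsilon)\|\delta\|^2$$

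is positive definite for small $\varepsilon$.

Near this configuration, the triples $(\theta_*,x,r)$ satisfying (3) form a manifold of dimension $D$. As $Q_{\theta_*}$ is nondegenerate, the implicit function theorem identifies it with an open subset of $\mathcal D$. Shrink it so that $Q_{\theta_*}$ and $G$ stay positive definite. The value vectors of the $\psi$'s are independent, so $dg(u_1)=0$ defines a submanifold of codimension $2L$ in it. Proposition 2 proves (i).

Off this submanifold, $dg(u_1)\ne0$, so $B_1$ is indefinite. By (3), $B_1(s,v)=G(v)\ge0$ on the hyperplane $s\in\mathbf R\xi_1$. Hence $n_-(B_1)=1$. Replicating the first neuron with positive ratios and using (6) proves (ii). (Q.E.D.)

Real-valued training sets form a null subset of $\mathcal D$, and they can behave quite differently.

**Theorem 4** *Let $N>(L+1)(L+2)/2$. For a nonempty open set of training sets in $\mathbf R^{LN}\times\mathbf R^N$, and every $H\ge2$, some replication of a local minimum of $E_1$ is a non-global local minimum of $E_H$.*

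*Proof.* Consider a real network $a_0+a\sigma(p^Tx)$ with $a\ne0$ and $p\ne0$. Write $x^k$ for the coordinates of $x\in\mathbf R^L$. By Lemma 1, the $(L+1)(L+2)/2+1$ functions

$$1,\qquad\sigma(p^Tx),\qquad\sigma'(p^Tx)x^k,\qquad\sigma''(p^Tx)x^kx^m\quad(k\le m)$$

are independent. Choose real inputs at which their value vectors are independent. Then choose a real residual $r=O(\varepsilon)$, orthogonal to the first $L+2$ vectors, such that

$$M(q):=a\sum_nr_n\sigma''(p^Tx_n)(q^Tx_n)^2=\varepsilon\|q\|^2\qquad(q\in\mathbf R^L).$$

Let the targets be the outputs minus $r$. For small $\varepsilon>0$, the real network is at a nondegenerate critical point.

Put $\nu_0=a_0$, $u_1=(1+i)p$ and $\xi_1=a(1-i)/2$. On real inputs this complex network has the same outputs, and $\varphi_{u_1,v}(x)=\sigma'(p^Tx)v^Tx$. Hence (3) holds, $dg(u_1)=0$, and $dF_1$ is injective. Moreover,

$$G(v)=\tfrac12\big(M(\mathrm{Re}\,v)+M(\mathrm{Im}\,v)\big).$$

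So Proposition 2 applies for small $\varepsilon$.

Under small real perturbations of the data, the real critical point persists by the implicit function theorem. Its criticality again gives (3) and $dg(u_1)=0$, and both forms remain positive definite. (Q.E.D.)

The point constructed here has maximal rank, and Theorem 1 applies to the same real inputs. Adding noise with a density on $\mathbf C^N$ to the targets, however small, therefore removes local minima of this kind with probability one.

## 4. CONCLUSIONS

For almost all targets, complex output weights make the replications of a non-optimal critical point of maximal rank into saddle points, whatever the analytic activation function and the inputs. For the split-tanh network with $N\ge P_h+4L$ and $h\ge1$, the conclusion extends to all redundant critical points that reduce to $h$ neurons, and the exceptions have codimension exactly $2L$. Points of non-maximal rank with fewer samples, and the exact codimension for other activation functions, are not settled here.
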